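# The Best Precision Ratio of Ontology Functions

Claude

*Autonomous unpublished manuscript*

An ontology function sends each concept to a real number and answers a query with the $N$ concepts of closest value. We determine how precise such a function can be when relevance is measured by graph distance. On graphs of bounded average degree, the number of correct answers per query that can be guaranteed has the exact order $\sqrt{\log N}\,2^{\sqrt{2\log_2N}}$, and trees are the worst case. To guarantee constant precision on trees, $\Theta(\log^2N)$ coordinates are necessary and sufficient. On an individual tree with generic edge lengths, the best precision equals an explicit index up to constant factors, and a random multidividing function attains this order without seeing the lengths or $N$. The same index governs a class of graphs if and only if the class excludes a minor.

## 1. Introduction and Motivations

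An ontology records a body of knowledge as a graph whose vertices are concepts and whose edges are direct relations. One way to search it is to compute a score $f(v)\in\mathbb R$ for each concept and to treat concepts with close scores as similar. Gao and Zhu [1] learn such a function by a gradient method in the multidividing setting, where different classes of concepts occupy different ranges of scores. They recommend this setting for ontologies without cycles. They compare algorithms by the precision ratio $P@N$, the fraction of the $N$ returned concepts that are among the $N$ most similar ones.

This leaves open how large $P@N$ can be for *any* function, and whether trees are really favorable. We answer both questions. The reference lists in [1] come from experts. We model them by distance in the ontology graph, as Rada et al. [2] proposed.

*Example 1.* If the ontology is a path, the distance from one end is an ontology function of precision 1.

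*Example 2.* Take a star with $m$ vertices and distinct edge lengths. The same $N$ concepts are relevant to almost every query. On a line each of them is returned to at most $2N$ queries, so every function has precision $O(N/m)$.

Concepts that are relevant to many queries are called hubs. Tversky and Hutchinson [3] observed that hubs in conceptual data obstruct spatial representations. The underlying geometric bound is Stone's lemma [4]. Radovanović et al. [5] studied hubs in high-dimensional data, and Han et al. [6] recently recorded the obstruction for embeddings in the plane. Lui et al. [7] bounded the precision of Lipschitz maps that reduce dimension. Snoeck et al. [8] proved dimension lower bounds for separating all neighbors from all non-neighbors. Avdiukhin et al. [9] preserved all neighbor lists of $m$ points in dimension polynomial in $N$ and $\log m$. Schibler et al. [10] approximately realized lists that admit an exact realization. To our knowledge, neither the optimal precision for graph distances nor a converse to the hub obstruction was known.

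Write, with all logarithms in base 2,
$$\Psi(t)=\sqrt{\log(2t)}\;2^{\sqrt{2\log t}}\qquad(t\ge1).$$
Our results are as follows.

(i) Over unweighted graphs of average degree at most $\delta$, where $2\le\delta\le N/2$, the worst-case optimal precision is $\Theta(\Psi(N/\delta)/N)$. For bounded $\delta$, trees attain this order (Theorem 12).

(ii) Constant precision on all unweighted trees takes $\Theta(\log^2N)$ coordinates, regardless of the number of concepts (Theorem 13).

(iii) On a weighted tree, hubs determine the optimal precision up to a factor 70. One random function has expected precision of this order for all generic lengths and all $N\ge2$ (Theorem 14).

(iv) Hubs are the only obstruction on a class of graphs exactly when it excludes a minor (Theorem 15 and Proposition 16).

Section 2 fixes the model and Section 3 describes two algorithms. Section 4 contains the analysis. Section 5 gives two constructions that show the limits of Theorem 15.

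## 2. The Precision Model for Ontology Functions

An *ontology* is a finite connected simple graph $G$ with positive edge lengths, together with a set $V$ of $m$ vertices called concepts. Its shortest-path distance is $d$. It is *plain* if every vertex is a concept and every edge has length 1.

Fix $1\le N<m$. Let $r(v)$ be the least radius at which the closed ball about $v$ contains at least $N+1$ concepts. Then $|r(v)-r(v')|\le d(v,v')$. The concepts *relevant* to $v$ are
$$R(v)=\{u\in V\setminus\{v\}:d(v,u)\le r(v)\}.$$
Thus all concepts tied for the last place count as correct. The ontology is *untied* if $|R(v)|=N$ for all $v$, as happens for generic lengths.

For an injective map $f:V\to\mathbb R^k$, let $A_f(v)$ consist of the $N$ other concepts whose images are closest to $f(v)$, with ties resolved by any fixed rule. A *hit* is a pair $(v,u)$ with $u\in A_f(v)\cap R(v)$. If there are $\operatorname{Hit}(f)$ hits, the precision ratio is
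$$P_N(f)=\frac{\operatorname{Hit}(f)}{mN}.$$
An *ontology function* is such a map with $k=1$, and $P_N^*$ is the largest precision of an ontology function.

For an untied ontology, put
$$h(u)=|\{v:u\in R(v)\}|,\qquad \eta_N=\frac1{mN}\sum_{u\in V}\min\{h(u),N\}.\tag{1}$$
We have $\eta_N=1$ when all concepts are relevant equally often, and $\eta_N$ is small when hubs fill the lists. The number $1-\eta_N$ is the Robin Hood index of hubness [11].

Unlike [1], we place no restriction on how $f$ is obtained. Our upper bounds therefore apply to every learning algorithm.

## 3. Description of Ontology Algorithms

The first algorithm starts from distances to a random sample, a device familiar from distance oracles [12].

*Algorithm 3 (plain ontologies of average degree at most $\delta\le N/4$).* Put $s=\lfloor N/(4\delta)\rfloor$.

*Step 1.* Put each vertex in $S$ independently with probability $1/N$. Form a rooted forest $F$ on the vertices with $1\le d(v,S)\le r(v)$. Those at distance 1 from $S$ are roots. Every other one takes as its parent a neighbor that is closer to $S$. This neighbor belongs to $F$ because $r$ is 1-Lipschitz.

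*Step 2.* While some vertex of $F$ has at least $s$ proper descendants, take a lowest such vertex $x$. Remove the subtrees of its children one at a time until at least $s$ vertices have been removed. These vertices form a *group*. Each removed subtree has at most $s$ vertices, so the group has fewer than $2s$.

*Step 3.* Make each ungrouped concept a group by itself. Place the groups in short intervals of the line, far from each other.

The second algorithm applies the multidividing principle at every branching, with the branches in random order.

*Algorithm 4 (random multidividing function for a tree).*

*Step 1.* Root the tree and discard branches without concepts. Move each non-leaf concept to a new pendant leaf. Suppress vertices with one child, and split vertices with more than two children. The result is a full binary tree whose leaves are the concepts.

*Step 2.* Order the two children of each internal vertex by an independent fair coin. Let $f(v)$ be the position of the leaf $v$ from left to right.

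Algorithm 4 takes linear time and uses neither the edge lengths nor $N$.

## 4. Theoretical Analysis

We first prepare some lemmas and then prove the main results. The letters $c,C$ denote positive absolute constants that may change from line to line. The function $\Psi$ is increasing and satisfies $\Psi(2t)\le C\Psi(t)$.

We use three published facts.

- There are connected regular graphs of any degree at least 2 with arbitrarily large girth [13].
- For every $\varepsilon>0$, every finite tree embeds, after scaling, in the hyperbolic plane with distortion at most $1+\varepsilon$ [14].
- An $n$-vertex simple graph with no $K_\ell$ minor has $O(\ell\sqrt{\log\ell})\,n$ edges [15].

### 4.1. Preliminary Results

Given an ontology function, cut the sorted list of concepts into consecutive runs of length $N$, the last possibly shorter. A *window* is the union of two consecutive runs. Each concept lies in at most two windows.

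**Lemma 5.** *(a) For an ontology function, $u\in A_f(v)$ implies that $u$ and $v$ share a window. Each concept is returned to at most $2N$ queries.*

*(b) For a map into $\mathbb R^k$, each concept is returned to at most $6^kN$ queries.*

*(c) Given disjoint groups of at most $N+1$ concepts, some ontology function makes every relevant pair inside a group a hit.*

*Proof.* If $u$ is returned to $v$, so is every concept between them. Their positions therefore differ by at most $N$, which gives (a).

Part (b) is Stone's argument [4]. A $0.49$-net of the sphere covers space by at most $6^k$ cones with apex $f(u)$ and angular diameter less than $60^\circ$. Among the queries in one cone that return $u$, let $v$ be farthest from the apex. All the others are strictly closer to $f(v)$ than $f(u)$ is. Hence there are at most $N-1$ others.

For (c), use Step 3 of Algorithm 3. □

Fix a numbering of the concepts. For a vertex $x$, let $\prec_x$ order the concepts by distance from $x$, with ties broken by their numbers. The next lemma also allows edges of length zero.

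**Lemma 6.** *If $y$ lies on a shortest path from $x$ to $u$, then $u'\prec_yu$ implies $u'\prec_xu$.*

*Proof.* We have $d(x,u')\le d(x,y)+d(y,u')\le d(x,y)+d(y,u)=d(x,u)$. Equality forces a tie at $y$, and both ties are broken in the same way. □

In a rooted tree, let $\tau(v)$ be the level of $v$, the root having level 1. Let $u\wedge v$ be the lowest common ancestor. We say that $v$ *sees* $u$ if their tree distance is at most $\tau(v)$, or equivalently if
$$\tau(u)\le2\tau(u\wedge v).$$
The vertices of level $t$ seen by $v$ are exactly the level-$t$ descendants of its ancestor at level $\lceil t/2\rceil$, if that ancestor exists. The function $\Psi$ arises from the next two lemmas.

**Lemma 7.** *In every rooted tree with $n$ vertices, at least $n/2$ vertices each see at least $c\Psi(n)$ vertices.*

*Proof.* Let $K\ge2$ be the least integer such that at least $n/2$ vertices see at most $K$ vertices. At least $n/2$ vertices then see at least $K/2$, so it suffices to prove $K\ge c\Psi(n)$. We count by a random descent, in the spirit of Knuth [16].

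Choose $\ell$ uniformly from $\{1,\dots,K\}$ and, independently, $\xi$ uniformly from $(1/2,1]$. Put $J=\lfloor\log\ell\rfloor$ and $t_j=\lceil2^j\xi\rceil$. Starting at the root, visit the levels
$$1=t_0,\ t_1,\ \dots,\ t_J,\ 2^J,\ \ell.$$
At each step move to a uniformly random descendant on the next listed level, and abort if there is none. Each listed level is at most twice the preceding one.

Let $v$ see at most $K$ vertices, of which $D(t)$ have level $t$. It sees its ancestors, so $\tau(v)\le K$. Given $\ell=\tau(v)$, a step from an ancestor of $v$ to level $t$ has at most $D(t)$ choices. The descent therefore ends at $v$ with probability at least
$$K^{-3}\,\mathbb E_\xi\prod_{j=1}^J\frac1{D(t_j)}\ \ge\ K^{-3}\prod_{j=1}^J\frac1{\mathbb E_\xi D(t_j)}.$$
Here we used Jensen's inequality for the exponential and then for the logarithm.

For $j\ge1$, the level $t_j$ is uniform on the integers in $(2^{j-1},2^j]$. Hence $\mathbb E_\xi D(t_j)=K_j/2^{j-1}$ for numbers with $\sum_jK_j\le K$. By the arithmetic–geometric mean inequality, the probability is at least
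$$K^{-3}(J/K)^J\,2^{J(J-1)/2},$$
where $0^0=1$. These probabilities sum to at most 1 over $v$.

Put $y=\log K\ge1$ and $z=y-\log y$, so that $y/3\le z\le y$. For some $0\le J\le y$ we obtain
$$\log\frac n2\le3y+\Big(Jz-\frac{J^2}2\Big)+J\log\frac yJ+\frac J2\le\frac{z^2}2+\frac92y.$$
Thus $2\log(2n)\le(z+14)^2\le(15y)^2$. Since $K=y2^z$, the claim follows. □

**Lemma 8.** *For every $n\ge1$ there is a rooted tree $T_n$ with $n$ vertices in which every vertex sees at most $C\Psi(n)$ vertices.*

*Proof.* Put $J=\lceil\sqrt{2\log n}\rceil+1$ and use the levels $1,\dots,2^J$. For $1\le j\le J$, give each vertex of level $2^{j-1}$ exactly $2^{J-j}$ children. Give every other vertex above the last level one child. This tree has $2^{J(J-1)/2}\ge n$ leaves.

If $2^{j-1}<t\le2^j$, the only power of two among $\lceil t/2\rceil,\dots,t-1$ is $2^{j-1}$. So a vertex sees at most $2^{J-j}$ vertices of level $t$, and at most $1+J2^{J-1}\le C\Psi(n)$ in all. Delete leaves until $n$ vertices remain. □

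**Lemma 9.** *Let $F$ be a rooted forest contained in a plain ontology, with $n_F$ vertices and $c_F$ trees. Suppose $\tau(v)\le r(v)$ on $F$. Apply Step 2 of Algorithm 3 with any integer $s$ larger than a suitable absolute constant. Then at least $(n_F-sc_F)/3$ concepts each have at least $c\Psi(s)$ relevant concepts in their own group.*

*Proof.* At most $s$ vertices of each tree remain ungrouped. Consider a group of size $n\ge s$ cut at $x$. Together with $x$ it forms a tree rooted at $x$, whose levels do not exceed the original ones. If $v$ sees $u\ne v$ in this tree, then $d(v,u)\le\tau(v)\le r(v)$, so $u\in R(v)$. By Lemma 7, at least $(n-1)/2\ge n/3$ members of the group have at least $c\Psi(s)-2$ relevant concepts in it. □

**Lemma 10.** *Let $\Gamma$ be a graph of girth greater than $2N$. Suppose the concepts are partitioned into classes of size $n$, indexed by the vertices of $\Gamma$, and each class has one distinguished concept, its root. For any ontology function, there are at most $4m$ pairs $(v,u)$ such that $u\in A_f(v)$ and $u$ is the root of a class adjacent to the class of $v$.*

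*Proof.* The classes meeting a window induce a forest in $\Gamma$. Orient each of its components away from one vertex. For a pair $(v,u)$ of the stated kind in this window, one of the two classes is the parent of the other. The class of $u$ is the parent for at most one pair per concept $v$. The class of $v$ is the parent for at most $n$ pairs per root $u$. Summing over windows gives at most $2(m+n\cdot m/n)=4m$ pairs. □

Say that $G$ is *$\gamma$-sparse*, where $\gamma\ge1$, if each simple minor of $G$ has at most $\gamma$ times as many edges as vertices. Planar graphs are 3-sparse.

The sampling step in the next proof is due to Clarkson and Shor [17]. Bousquet et al. [18] used a related argument for balls in graphs excluding a minor. Hunter et al. [19] found small dense subgraphs in other geometric classes.

**Lemma 11.** *Let $A,B$ be disjoint nonempty vertex sets in a $\gamma$-sparse ontology graph, and let $\alpha,\beta$ be real functions on them. Join $a\in A$ to $b\in B$ when $d(a,b)\le\alpha(a)+\beta(b)$. Let $p,q$ be positive integers. Suppose every $a$ has at least $p$ neighbors and every $b$ has at least $q$. Then some set of at most $q$ members of $A$ and at most $p$ members of $B$ contains at least $pq/(28\gamma)$ joined pairs.*

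*Proof.* By symmetry assume $p|A|\ge q|B|$. Move each $b$ to a new pendant leaf at distance $M-\beta(b)$ from it, where $M$ is large. The graph remains $\gamma$-sparse, and the neighbors of $a$ are now an initial segment of $B$ under $\prec_a$. Let $L(a)$ be the first $p$ of them. Define a graph $\Gamma$ on $B$ by connecting two elements when some $L(a)$ contains both.

We claim that every $B_0\subseteq B$ spans at most $e\gamma p|B_0|$ edges of $\Gamma$. This is clear for $p=1$. Otherwise, sample the elements of $B_0$ independently with probability $1/p$. Assign each vertex $x$ to the first sampled element under $\prec_x$. By Lemma 6 the resulting cells are connected. Their adjacency graph is a minor, so its expected number of edges is at most $\gamma|B_0|/p$.

Suppose $b,b'\in L(a)\cap B_0$ and $b\prec_ab'$. With probability at least $p^{-2}(1-1/p)^{p-2}\ge1/(ep^2)$, they are sampled and no other member of $L(a)$ is. By Lemma 6, a shortest path from $a$ to $b'$ then stays in the cells of $b$ and $b'$. It starts in the first and ends in the second, so these cells are adjacent. This proves the claim.

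By repeatedly removing a vertex of least degree, order $B$ so that each $b$ has at most $2e\gamma p$ later neighbors in $\Gamma$. Let $B_b$ consist of $b$ and these neighbors, so $|B_b|\le7\gamma p$. In this new order, some $b$ is among the first $\lceil p/2\rceil$ members of $L(a)$ for at least $p|A|/(2|B|)\ge q/2$ elements $a$. Keep $\lceil q/2\rceil$ of these elements. Each is joined to at least $p/2$ members of $B_b$. If $|B_b|>p$, keep the $p$ members that lie in the most such pairs. At least $(q/2)(p/2)/(7\gamma)$ pairs remain. □

### 4.2. Main Results

The first result determines the precision that can be guaranteed on sparse ontology graphs.

**Theorem 12.** *Let $2\le\delta\le N/2$. Every plain ontology with more than $N$ concepts and average degree at most $\delta$ satisfies*
$$P_N^*\ge c\,\frac{\Psi(N/\delta)}N.$$
*Some such ontology satisfies $P_N^*\le C\,\Psi(N/\delta)/N$. If $\delta<4$, it can be taken to be a tree.*

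*Proof. Lower bound.* Put $t=N/\delta$. First suppose that $t$ exceeds a large constant, and run Algorithm 3. A vertex $v$ belongs to $F$ if $v\notin S$ and $S$ meets $R(v)$. Hence
$$\mathbb En_F\ge m(1-1/N)(1-1/e)\ge m/2.$$
Every root is adjacent to $S$, so $\mathbb Ec_F\le\delta m/N=m/t$. Some sample therefore has $n_F-sc_F\ge m/4$. The levels in $F$ satisfy $\tau(v)=d(v,S)\le r(v)$, and the groups have fewer than $N$ members. Lemmas 9 and 5(c) give at least $cm\Psi(t)$ hits.

If $t$ is bounded, it suffices to find $m/2$ hits. At least $m/2$ vertices have degree less than $N$, and these have $r(v)\ge2$. A connected graph has a spanning forest of stars, each with at least two vertices. Split each star into groups of two or three vertices. All distances within a group are at most 2, so each vertex of degree less than $N$ gets a hit.

*Upper bound for $\delta\ge4$.* Take a connected $N$-regular graph $\Gamma$ of girth greater than $2N$. Make each of its vertices the root of a copy of $T_n$, where $n=\lceil2N/\delta\rceil$. The average degree is at most $N/n+2\le\delta$.

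The ball of radius $\tau(v)$ about $v$ contains its root and the $N$ adjacent roots. Hence $r(v)\le\tau(v)$. A concept relevant to $v$ is therefore either seen by $v$ in its own copy or is one of these adjacent roots. By Lemmas 8 and 10, every ontology function has at most $m(C\Psi(n)+4)$ hits.

*Upper bound for trees.* We treat maps into $\mathbb R^k$ at the same time. Take $N$ copies of $T_n$, where $n=6^kN+1$, and identify their roots. The resulting tree has $m=6^kN^2+1$ vertices. Its root has degree at least $N$, so again $r(v)\le\tau(v)$.

A concept relevant to $v$ is either seen by $v$ in its own copy or has level 2. The root of $T_n$ sees all its children, so there are at most $CN\Psi(n)$ concepts of level 2. By Lemma 5(b) they account for at most $C6^kN^2\Psi(n)\le Cm\Psi(n)$ hits. Thus every injective map of this tree into $\mathbb R^k$ satisfies
$$P_N(f)\le C\,\frac{\Psi(6^kN)}N.\tag{2}$$
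The case $k=1$ completes the proof for $\delta<4$. □

The guaranteed precision on trees is thus $N^{-1+o(1)}$. The next result determines how many coordinates are needed to raise it to a constant.

**Theorem 13.** *For $N\ge4$, let $\pi_k(N)$ be the infimum, over plain trees, of the best precision of an injective map into $\mathbb R^k$. Then*
$$c\min\Big\{1,\frac{\Psi(2^{ck})}N\Big\}\le\pi_k(N)\le C\,\frac{\Psi(6^kN)}N.$$
*In particular, $\pi_k(N)\ge c$ if $k\ge C\log^2N$, while $\pi_k(N)\le CN^{-1/2}$ if $k\le c\log^2N$.*

*Proof.* The upper bound is (2). For bounded $k$, the lower bound follows from Theorem 12. For large $k$, random sign vectors give $n=\lfloor2^{ck}\rfloor$ unit vectors in $\mathbb R^{k-2}$ at mutual distances at least $1.1$.

We first find disjoint groups of at most $n$ concepts such that at least $m/12$ concepts each have at least $c\min\{N,\Psi(n)\}$ relevant concepts in their own group. If $m\le n$, one group suffices. Otherwise root the tree. Repeatedly put into $S$ a lowest vertex whose remaining subtree has at least $n$ vertices, and remove that subtree. Then close $S$ under lowest common ancestors. We have $1\le|S|\le2m/n$. Each component of $G-S$ has fewer than $n$ vertices and at most two neighbors in $S$.

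If $r(v)\le d(v,S)$, then $v$ has at least $N-2$ relevant concepts in its component. If this holds for at least half of the vertices, use the components as groups. Otherwise, at least half satisfy $d(v,S)+1\le r(v)$. As in Algorithm 3 they form a forest, now rooted at $S$, with $\tau(v)=d(v,S)+1$. Lemma 9 with $s=\lfloor n/8\rfloor$ supplies the groups.

By [14], take an embedding $\phi$ of the tree in the Poincaré disc with distortion less than $1+1/m$. Tree distances are integers less than $m$, and hyperbolic discs are Euclidean discs. So for each $v$ there is a Euclidean disc, with center $z_v$ in the unit disc, that contains $\phi(u)$ exactly when $d(v,u)\le r(v)$.

Give the members $v$ of each group distinct vectors $e_v$ from our family. By independent fair coins, send $v$ either to $(\phi(v),0)$ or to $(z_v,10e_v)$. Translate the groups far apart.

A point of the second kind is at distance at least 11 from all others of that kind. It is within $\sqrt{104}<11$ of every point of the first kind in its group, and among these the relevant ones are nearest. Hence a concept with $p$ relevant concepts in its group has at least $\min\{p,N\}/4$ hits in expectation. □

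We now turn from the worst case to individual ontologies. By Lemma 5, every untied ontology satisfies
$$P_N^*\le2\eta_N,\tag{3}$$
and every injective map into $\mathbb R^k$ has precision at most $6^k\eta_N$. On trees, (3) gives the right order.

**Theorem 14.** *Let $f$ be the random function of Algorithm 4 on a tree. For every $N\ge2$ and every choice of edge lengths for which the ontology is untied,*
$$\frac{\eta_N}{35}\le\mathbb EP_N(f)\le P_N^*\le2\eta_N.$$

*Proof.* Work in the binary tree of Algorithm 4. Give new edges length zero and add the lengths of merged edges. Distances between concepts are unchanged.

*Step 1: regions.* For an internal vertex $x$, let $L(x)$ be the first $N$ concepts under $\prec_x$. Give each leaf the list of its parent. Put
$$Q(u)=\{x:u\in L(x)\},\qquad U=\{u\in V:u\in L(u)\}.$$
By Lemma 6, $Q(u)$ is empty for $u\notin U$ and is connected for $u\in U$. In the second case we call it a *region* with center $u$. Write $|Q|$ for the number of leaves in a region $Q$.

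If $v\notin U$, then $R(v)=L(v)$. If $v\in U$, then $R(v)$ is obtained from $L(v)$ by replacing $v$ with $\sigma(v)$, the $(N+1)$st concept in the order at the parent of $v$. Consequently
$$mN\eta_N\le\sum_{u\in U}\min\{|Q(u)|-1,N\}+|U|=\sum_Q\min\{|Q|,N+1\}.\tag{4}$$

Every vertex lies in exactly $N$ regions. Give the regions at the root $N$ different colors. On passing from a parent to a child, give the regions that begin there the colors of those that have ended. Each color then partitions the tree into regions, and these regions themselves form a rooted tree.

We shall use one property of the random order. Let $y$ be a proper descendant of $x$, let $D$ be the set of leaves below $x$ but not below $y$, and let $u\in D$.

(∗) The members of $D$ on the same side of the subtree of $y$ as $u$ occupy consecutive positions. Each member of $D$ is among them with probability at least $1/2$.

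Indeed, the subtrees hanging from the path between $x$ and $y$ choose their sides by independent fair coins.

*Step 2: one color.* Put $w=\lfloor N/2\rfloor+1$, so that $N+1\le2w$. Call two leaves *close* if their positions differ by less than $w$. Distinct close leaves are returned to each other. Let $Z_i$ count the leaves that are close to the center of their region of color $i$. Each such leaf gives a hit unless it is that center, so
$$\sum_iZ_i\le\operatorname{Hit}(f)+|U|.$$

Fix a color $i$. Call a region *large* if at least $w$ leaves lie below its top vertex, and *small* otherwise. Every leaf of a small region is counted in $Z_i$.

For a large region $Q$, let $\bar Q$ be the set of leaves below its top vertex but not below the top vertex of a large child region. Let $z(Q)$ count the members of $\bar Q$ close to the center of $Q$. The sets $\bar Q$ are disjoint, and each member of $\bar Q$ lies in $Q$ or in a small region. Hence $\sum_Qz(Q)\le Z_i$.

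If $Q$ has no large child, then $\bar Q$ occupies at least $w$ consecutive positions, so $z(Q)\ge w$. If $Q$ has exactly one large child, let $X$ be the length of the interval given by (∗). Then
$$\mathbb Ez(Q)\ge\mathbb E\min\{X,w\}\ge\min\Big\{1,\frac w{|\bar Q|}\Big\}\,\mathbb EX\ge\frac12\min\{|\bar Q|,w\}.$$
The large regions with two or more large children are fewer than those with none. Therefore $\sum_{Q\text{ large}}\min\{|Q|,w\}\le2\mathbb EZ_i$.

Including the small regions, color $i$ contributes at most $5\mathbb EZ_i$ to the right side of (4). We conclude that
$$mN\eta_N\le5\big(\mathbb E\operatorname{Hit}(f)+|U|\big).\tag{5}$$

*Step 3: the number of regions.* Let $H_1$ count the hits $(v,u)$ with $u\in L(v)$, and let $H_2$ count the hits $(v,\sigma(v))$. Since $N\ge2$, consecutive leaves are returned to each other.

Call a region *thin* if it consists only of its center and the parent of that center. The sibling of the center is then internal, so a thin region has exactly one child region. Let $n'$ be the number of regions that are not thin.

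A region with no child region is a full subtree with at least two leaves, and it contributes a hit to $H_1$. A non-thin region with one child region also has at least two leaves. By (∗), it contributes a hit with probability at least $1/2$. Regions with two or more children are fewer than those with none. Thus $n'\le2\mathbb EH_1$.

Now let $Q(v)=\{v,x\}$ be thin. Put $u=\sigma(v)$, and let $y$ be the neighbor of $x$ in the direction of $u$. The vertex $y$ is internal and $v\notin L(y)$. By Lemma 6, all predecessors of $u$ under $\prec_y$ belong to $L(x)$. If $u\notin L(y)$, this would force $L(y)=L(x)$, which is false. So $yx$ is an edge leaving $Q(u)$.

If $Q(u)$ is thin as well, then $y$ is the parent of $u$, and $u,v$ are consecutive with probability $1/2$. This case covers at most $2\mathbb EH_2$ concepts $v$.

Otherwise, $v$ is determined by a non-thin region and an edge leaving it. In each color, the non-thin regions have fewer than one child on average, because each thin region has exactly one. Counting also the edges to parents, this case covers at most $2n'$ concepts $v$.

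Altogether $|U|\le3n'+2\mathbb EH_2\le6\,\mathbb E\operatorname{Hit}(f)$. With (5) and (3), this proves the theorem. □

Our last main result extends the converse of (3) to every class that excludes a minor.

**Theorem 15.** *Every untied ontology on a $\gamma$-sparse graph satisfies*
$$\frac c\gamma\cdot\frac{\eta_N}{\log(2/\eta_N)}\le P_N^*\le2\eta_N.$$
*One may take $\gamma=3$ for planar graphs and $\gamma=O(\ell\sqrt{\log\ell})$ for graphs with no $K_\ell$ minor.*

*Proof.* Write $\eta=\eta_N$. For each $u$, select $\min\{h(u),N\}$ relevant pairs $(v,u)$. Split $V$ into $X$ and $Y$ so that at least a quarter of the selected pairs lie in $X\times Y$. These pairs form a bipartite graph $H$ with $E\ge\eta Nm/4$ edges. Let the *weight* $\omega(v)\le N$ be the degree of $v$ in $H$.

Discard the concepts of weight less than $\eta N/16$. This removes at most $E/4$ edges. Divide the remaining concepts into classes $X_i$ and $Y_i$ according to
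$$2^{-i-1}N<\omega\le2^{-i}N,\qquad0\le i<J:=\lfloor\log(16/\eta)\rfloor+1.$$

We extract disjoint groups until their total weight reaches $E/4$. Before that happens, at least $E/2$ edges have both ends unused. The sum of $\omega(X_i)+\omega(Y_j)$ over all $i,j$ is at most $2JE$. Put $\rho=1/(4J)$. Then, for some $i,j$, the unused members of $X_i\cup Y_j$ span a positive number of edges that is at least $\rho$ times their weight.

In this subgraph, repeatedly delete any vertex whose current degree is less than $\rho$ times its weight. The edge count shows that a nonempty subgraph remains. Put $a=2^{-i}N$ and $b=2^{-j}N$. Its degrees are at least $p=\lceil\rho a/2\rceil$ on the side of $X$ and at least $q=\lceil\rho b/2\rceil$ on the side of $Y$.

Apply Lemma 11 to its two sides with the relation $d(v,u)\le r(v)$, which contains all its edges. We get a group of at most $p+q\le N+1$ concepts with at least $pq/(28\gamma)$ relevant pairs. Its weight is at most $qa+pb\le4pq/\rho$.

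Each group thus contains at least $\rho/(112\gamma)$ relevant pairs per unit of weight. When the process stops, Lemma 5(c) gives at least $\rho E/(448\gamma)\ge c\eta Nm/(\gamma J)$ hits. □

## 5. Examples

Two constructions show that the hypothesis of Theorem 15 is necessary and that its logarithm cannot be removed.

### 5.1. Ontologies with Large Clique Minors

**Proposition 16.** *For a class of connected graphs, the following are equivalent.*

*(a) Some complete graph is not a minor of any member.*

*(b) There is a positive function $g$ such that $P_N^*\ge g(\eta_N)$ for every $N$ and every untied ontology on a member of the class.*

*Proof.* Theorem 15 shows that (a) implies (b). Suppose (a) fails, and let $N\ge3$. Some member $G$ has as a minor a connected $N$-regular graph $\Gamma$ of girth greater than $2N$.

Choose one concept in each branch set. Give the edges inside branch sets very small lengths. Give length 1 to one edge representing each edge of $\Gamma$, and length 2 to all other edges. Then $R(v)$ is exactly the neighborhood of $v$ in $\Gamma$, so $\eta_N=1$.Lemma 10 with $n=1$ gives $P_N^*\le4/N$. Since $N$ is arbitrary, (b) fails. □

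### 5.2. Planar Ontologies with a Logarithmic Loss

**Proposition 17.** *There are values of $N$ and untied planar ontologies with $\eta_N\to0$ and*
$$P_N^*\le C\eta_N\,\frac{\log\log(1/\eta_N)}{\log(1/\eta_N)}.$$

*Proof.* Let $J$ be large, $N=J2^J$ and $M=N^2$. Take a cycle of $M$ unit edges, a vertex $o$ inside it and a vertex $o'$ outside it. None of these vertices is a concept. Add the following concepts.

- For each cycle vertex, add one *outer* concept, joined to that vertex and to $o'$ by edges of length $N$.
- For each cycle vertex and each $0\le j<J$, add $2^{J-1-j}$ *inner* concepts of type $j$. Join each to that vertex with length $10N$ and to $o$ with length $11N+2^j-\frac12$.
- At each of $o$ and $o'$, add $N+1$ pendant concepts with distinct lengths less than $1/4$.

The graph is planar and $m=M2^J+2N+2$. An inner concept of type $j$ has as its relevant set the nearest $2^{j+1}-1$ outer concepts, completed by pendant concepts at $o$. All other relevant sets consist of pendant concepts. The ontology is untied.

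Each outer concept is relevant to between $2^{J-1}$ and $2^J$ concepts of each type. Hence $mN\eta_N=\Theta(MN)$ and $\eta_N=\Theta(2^{-J})$.

Fix an ontology function. Pendant concepts are returned $O(N^2)=O(M)$ times in all. For the remaining hits, consider a window with $t\ge1$ outer concepts and $n_j$ inner concepts of type $j$.

- Types with $2^j\le t/J$ give at most $2N\cdot2t/J=4t2^J$ hits together.
- There are $O(\log J)$ types with $t/J<2^j\le tJ$, and each gives at most $t2^J$ hits.
- A type with $2^j>tJ$ gives at most $tn_j\le2^jn_j/J$ hits.

Summed over windows, $t$ totals at most $2M$, and $2^jn_j$ totals at most $M2^J$ for each $j$. There are therefore $O(M2^J\log J)=O(MN\log J/J)$ hits. □

## 6. Conclusions

We have determined the order of the best precision ratio that an ontology function can guarantee in terms of the list length and the average degree. In this worst case, trees are no better than other sparse graphs, and they need $\Theta(\log^2N)$ coordinates for constant precision.

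Trees are favorable in a different sense. On each untied tree a random multidividing function is, in expectation, within a constant factor of the optimum. No learning algorithm can improve its order of precision.

We have not optimized the constants, so the bounds are not numerically useful for very short lists. A factor $\log\log(1/\eta_N)$ remains between Theorem 15 and Proposition 17. We also do not know whether a single function can serve all list lengths on a planar ontology.
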